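\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Bicriteria Approximation Schemes for Fortifying Trees and Networks with Few Cycles under Correlated Severities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to fortify the nodes of a distribution network, under a budget, against a disaster whose severities at different nodes are dependent. The severity at a node is a common intensity, with an arbitrary distribution, multiplied by a local load. Each local load is a maximum of absolute values of affine functions of independent log-concave shocks. The model includes a single common severity, as well as the absolute values of a Gaussian field with any covariance. We give two randomized schemes for minimizing the expected number of customers without service, each of which may exceed the budget by a factor $1+\eps$. On trees with $W$ customers, we obtain at most $(1+\eps)\OPT+\delta W$, in time polynomial in the input size and $1/\delta$ for fixed $\eps$. On networks with $k$ independent cycles, we obtain at most $\OPT+\eps W$, in time $f(k,\eps)$ times a fixed polynomial. Both rest on a structural theorem: for a series system of any length, a number of plans that depends only on the accuracy can stand in for all plans of a given budget, at slightly higher cost. Under complexity assumptions, neither the bound on the number of cycles nor log-concavity can simply be dropped.
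\end{abstract}

\section{Introduction}

A customer of a power, water or gas network keeps service during a disaster only if some route from the source stays intact. \citet{kesrit} study the planning problem that results. Each node is fortified to a continuous level at linear cost, it fails if a random severity exceeds that level, and a budget must be allocated to minimize the expected number of customers cut off. They show that the problem is $\mathcal{NP}$-Hard, propose an algorithm for series systems, and test a heuristic for trees. Their model makes two restrictions. Every node experiences the same severity, and the network has no cycles. They name cycles as a direction for further work.

Wind speed, flood depth and ground motion vary across a service territory, and their values at different sites are neither identical nor independent. This changes the nature of the problem. Under a common severity, the nodes upstream of a branch can be summarized by their lowest fortification level. Under independence, they can be summarized by their joint survival probability. In general no single number suffices, because the branch should be protected in \emph{those scenarios} in which the upstream nodes survive. A dynamic program would need an event in a high-dimensional probability space as its state.

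We show that very few such events are needed. In our model, the severity at a node is an arbitrary common intensity times a local load, which is a maximum of absolute values of affine functions of independent log-concave shocks. Let $B$ be the budget, $W$ the number of customers, and $\OPT$ the least expected number without service at cost $B$. We prove the following for this model.

\begin{enumerate}
\item \textbf{Series systems have bounded menus} (Theorem~\ref{t:menu}). For every $\gamma,\delta>0$, every series system and every budget, there is a list of plans, each within a factor $1+\gamma$ of the budget, whose length depends only on $\gamma$. If a plan within the budget fails with probability $q$, then some listed plan survives whenever it does, except with probability $\gamma(q+\delta)$.
\item \textbf{Trees} (Theorem~\ref{t:tree}). A plan with cost at most $(1+\eps)B$ and expected outage at most $(1+\eps)\OPT+\delta W$ can be found in randomized time polynomial in the input size and $1/\delta$, for each fixed $\eps$.
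\item \textbf{Networks with $k$ independent cycles} (Theorem~\ref{t:cycles}). A plan with cost at most $(1+\eps)B$ and expected outage at most $\OPT+\eps W$ can be found in randomized time $f(k,\eps)$ times a fixed polynomial in the input size.
\end{enumerate}

The number of shocks is unrestricted. Correlations may have either sign and need not decay with distance. To our knowledge, no approximation scheme was previously known under such dependence, even for Gaussian fields on trees. Proposition~\ref{p:hard} shows, under complexity assumptions, that such guarantees are unattainable if the number of cycles is unrestricted or if the shocks are Bernoulli variables. The dependence of our running times on $\eps$ is very large, so the results concern what is possible in polynomial time, and we report no computational study.

Section~\ref{s:lit} reviews related work and Section~\ref{s:model} defines the model. Section~\ref{s:series} treats series systems, Section~\ref{s:schemes} gives the two schemes, and Section~\ref{s:conc} concludes. All proofs are in the Appendix.

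\section{Literature Review}\label{s:lit}

\subsection{Network Fortification and Chance Constraints}

Pre-disaster investment is commonly modeled by stochastic programming \citep{peeta}, and models with dependent failures have been solved heuristically \citep{yucel}. On trees, fully polynomial approximation schemes are known for the deterministic knapsack problem with precedence constraints \citep{johnson} and for stochastic network design with independent failures \citep{wu}. These dynamic programs pass only a few numbers between adjacent parts of the tree.

Fortifying a series system for one customer is a joint chance-constrained problem. It is convex when the severities are jointly log-concave \citep{prekopa}, and $\mathcal{NP}$-Hard for a general finite set of scenarios \citep{luedtke}. Convexity is lost when there are several customers, several routes, or an arbitrary common intensity. \citet{xie} obtain constant-factor bicriteria guarantees for chance-constrained covering by scaling the solution of a relaxation, and \citet{campi} analyze the discarding of sampled scenarios. We also scale a relaxed solution, but we discard whole convex sets of scenarios. Lemma~\ref{l:laterals} uses a formulation with sorted levels like that of \citet{luedtke}, and our enumeration of budgets follows \citet{chekuri}.

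\subsection{Sparsification of Suprema}

\citet{dnos} prove that the supremum of a Gaussian process is well approximated by a function of a dimension-free number of linear forms, and \citet{nadimpalli} sharpens their bound. We need an algorithmic version for independent log-concave shocks, which we prove as Lemma~\ref{l:partition}. The clustering at several scales in its proof is the idea of \citet{dnos}. We combine it with the theorem of \citet{bednorz} and with an argument, in the spirit of \citet{friedgut}, that removes coordinates which are rarely influential. Sparsification describes one plan at a time, and the linear forms depend on that plan. The step from there to one bounded list for all plans is Lemma~\ref{l:discard}.

\section{Problem Definition and Model Properties}\label{s:model}

\subsection{Problem Formulation}

Let $G(N,A)$ be a connected undirected network with $n$ nodes, source node $1$, and $k=|A|-n+1$ independent cycles. Node $i$ has $w_i\ge0$ customers and unit fortification cost $c_i>0$. A \emph{plan} is a vector $x\ge0$ of fortification levels, with cost $c(x)=\sum_ic_ix_i$. We write $x_P$ for its restriction to a node set $P$.

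The severity at node $i$ is
\begin{equation}\label{e:model}
Y_i=\Theta\,g_i(Z),\qquad g_i(z)=\max_j|\ip{a_{ij}}{z}+b_{ij}|,
\end{equation}
where the finitely many coefficients $a_{ij}\in\R^d$ and $b_{ij}\in\R$ are part of the input. The \emph{shocks} $Z_1,\dots,Z_d$ are independent and have log-concave densities. Without loss of generality they have mean zero and variance one. The \emph{intensity} $\Theta\ge0$ is independent of $Z$ and has any distribution. We write $\Theta=\theta(\Omega)$, where $\Omega$ is uniform on $(0,1)$ and $\theta$ is nonincreasing.

Taking $g_i\equiv1$ gives the model of \citet{kesrit}. Gaussian shocks give $g_i(Z)=|X_i|$ for a Gaussian vector $X$ with any mean and covariance, or the maximum of such values over a season. Nonnegative combinations of independent exponential, Rayleigh, or nonnegative triangular variables are also included.

Node $i$ fails if $Y_i>x_i$. A node is \emph{served} if some path joining it to the source, endpoints included, contains no failed node. For a budget $B>0$, the problem is
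\begin{equation}
\text{Minimize}\quad L(x)=\sum_{i\in N}w_i\Pr(i\text{ is not served})\qquad\text{subject to}\quad c(x)\le B,\ \ x\ge0.
\end{equation}
The minimum is attained because $L$ is lower semicontinuous. If severities lie in $[0,1]$, levels can be truncated at one without loss. Table~\ref{t:not} collects the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{t:not}
\begin{tabular}{|rl|}
\hline
$W$ & Total number of customers, $\sum_iw_i>0$\\
$L(x)$ & Expected outage of plan $x$\\
$\OPT$ & Least expected outage at cost at most $B$\\
$\F(x)$ & For a plan on a node set $P$, the event that some node of $P$ fails\\
$S_x$ & For a plan on $P$, the margin $\max\{s\in[0,1]:sY_i\le x_i\text{ for all }i\in P\}$\\
\hline
\end{tabular}
\end{table}

We assume that $Z$ and $\Omega$ can be sampled and that $\theta$ can be evaluated. As is customary, sampled values are treated as exact numbers of polynomial length. The only optimization problems our algorithms solve are linear and convex quadratic programs. We write $\poly$ for a polynomial in the input size whose degree is an absolute constant, and $f$ for a function of the listed arguments only.

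\subsection{Limits on Approximation}

Some restriction on the network and some restriction on the shocks are both needed.

\begin{prop}\label{p:hard}
Suppose $\mathcal{NP}\not\subseteq\mathcal{BPP}$. In each case below, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a plan with $c(x)\le1.1B$ and $L(x)\le\OPT+0.1W$.
\begin{enumerate}
\item[(a)] The network is arbitrary and the severities are deterministic.
\item[(b)] The network is a path with one customer, $\Theta\equiv1$, and the shocks in \eqref{e:model} are independent Bernoulli variables. This part also assumes the Small Set Expansion Hypothesis.
\end{enumerate}
\end{prop}

\section{Series Systems}\label{s:series}

Throughout this section, plans are defined on a fixed node set $P$, which we regard as failed when any of its nodes fails. In every scenario the margin $S_x$ is concave in $x$, and
\begin{equation}\label{e:margin}
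\{S_x<s\}=\F(x/s)\qquad(0<s\le1).
\end{equation}
Thus the sample average of $1-S_x$ can be minimized by linear programming, and a plan whose margin is close to one survives after slight scaling.

For a fixed intensity, the margin has the form $\min\{1,1/T(Z)\}$, where $T$ is the largest ratio of severity to fortification level. The first lemma says that it is nearly constant on each of a bounded number of convex sets.

\begin{lemma}\label{l:partition}
Let $\alpha\in(0,1/2]$ and $T(z)=\max_j|\ip{a_j}{z}+b_j|$. A randomized algorithm running in time $f(\alpha)\,\poly$ partitions $\R^d$ into at most $f(\alpha)$ convex cells, each given by linear inequalities. With probability at least $1-\alpha$, some function $\hat S:\R^d\to[0,1]$ that is constant on each cell satisfies
\[
\Pr\bigl(|\min\{1,1/T(Z)\}-\hat S(Z)|>\alpha\bigr)\le\alpha .
\]
\end{lemma}

Suppose for now that $\Theta$ is drawn uniformly from a list $\theta_1,\dots,\theta_J$. A scenario is then a pair $(j,z)$, and a \emph{cell} is a set $\{j\}\times D$ with $D$ convex. Let $\X$ be a nonempty set of plans described by linear inequalities, possibly with auxiliary variables. The \emph{Discarding Procedure} starts from the $J$ cells $\{j\}\times\R^d$ and repeats three steps a bounded number of times.
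\begin{enumerate}
\item Let $V$ be the union of the remaining cells. Find $x\in\X$ that minimizes $\Psi(x)=\E[\mathbf 1_V(1-S_x)]$ to within $\alpha$, and record it.
\item For each $j$, refine the remaining cells by the partition that Lemma~\ref{l:partition} gives for $S_x$.
\item Branch over all choices of which cells to discard.
\end{enumerate}

To see why this works, fix an unknown plan $x^*$ and follow the branch that discards the cells in which $x^*$ rarely survives. Eventually little is discarded, so $x^*$ survives on a fixed fraction of almost every remaining cell. By log-concavity, a small step from $x$ toward $x^*$ then raises the margin on each such cell on average, unless the margin is already close to one. Since $x$ is nearly optimal, its margin must be close to one on almost all of $V$.

\begin{lemma}\label{l:discard}
For $\gamma\in(0,1]$, the Discarding Procedure with suitable parameters runs in time $f(\gamma,J)\,\poly$, where the input includes the description of $\X$, and records at most $f(\gamma,J)$ plans of $\X$. For each $x^*\in\X$, with probability at least $7/8$, some recorded plan $x$ satisfies
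\[
\Pr(S_{x^*}=1\text{ and }S_x<1-\gamma)\le\gamma .
\]
\end{lemma}

We now return to an arbitrary intensity. We also make the error proportional to the failure probability, which matters because nodes near the source are typically very reliable.

\begin{theorem}\label{t:menu}
Assume model \eqref{e:model}, and let $\gamma,\delta\in(0,1]$ and $b\ge0$. A randomized algorithm returns a \emph{menu} of at most $f(\gamma)$ plans on $P$, each of cost at most $(1+\gamma)b$, in time $f(\gamma)$ times a fixed polynomial in the input size and $1/\delta$. For each plan $x^*$ on $P$ of cost at most $b$, with probability at least $1/2$, the menu contains a plan $x$ with
\begin{equation}\label{e:menu}
\Pr\bigl(\F(x)\setminus\F(x^*)\bigr)\le\gamma\bigl(\Pr(\F(x^*))+\delta\bigr).
\end{equation}
Moreover, some menu of this size and cost works for all such $x^*$ simultaneously.
\end{theorem}

The extra budget is necessary here. Take $n$ nodes with unit costs and independent uniform severities on $[0,1]$, and let $b=n-1/2$. Consider the $n$ plans that put one node at level $1/2$ and the others at level one. Their failure events are independent, each with probability $1/2$. A plan satisfying \eqref{e:menu} for two of them therefore fails with probability at most $1/4+3\gamma$. Every plan of cost at most $b$ fails with probability at least $1-e^{-1/2}>0.39$. For $\gamma\le0.04$, a menu that keeps to the budget must contain $n$ plans.

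\section{Approximation Schemes for Trees and Networks with Cycles}\label{s:schemes}

A \emph{core} is a connected node set $Q$ containing the source such that every component of $G-Q$ is a tree joined to $Q$ by one edge. We call these components \emph{laterals}. Once the core is fortified, the laterals interact only through the budget. Let $\hat L$ denote the average outage on a given sample of scenarios, and let $w(H)$ be the number of customers in a lateral $H$.

\begin{lemma}\label{l:laterals}
Fix a plan on a core $Q$, a sample, numbers $B',\beta\ge0$, and $\eps\in(0,1)$. In polynomial time we can extend the plan to $N$ in two ways, $x^+$ and $x^-$, with the following property. For every extension $y$ that spends at most $\beta$ on each lateral and at most $B'$ on all laterals together,
\begin{align*}
c(x^+_{N\setminus Q})&\le B'+\beta/\eps, & \hat L(x^+)&\le\hat L(y)/(1-\eps),\\
c(x^-_{N\setminus Q})&\le B', & \hat L(x^-)&\le\hat L(y)/(1-\eps)+\max_Hw(H).
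\end{align*}
\end{lemma}

Both schemes choose a core and $h$ disjoint paths in it, called \emph{blocks}, and run the following \emph{Menu Algorithm}. Core nodes outside the blocks receive level zero. One sample is used for all evaluations of $\hat L$.
\begin{enumerate}
\item Enumerate a budget $b_P$ for each block $P$ and a budget $B'$ for the laterals. All are multiples of $\eps B/(h+1)$, and their sum is at most $(1+\eps)B$.
\item For each such choice, compute a menu for each block by Theorem~\ref{t:menu}.
\item For each way of selecting one plan from every menu, complete the plan by Lemma~\ref{l:laterals}.
\item Repeat Steps 1--3 independently $3\cdot2^h$ times, and return the plan with the least $\hat L$.
\end{enumerate}

On a tree, we guess a core whose laterals are cheap in an optimal plan. A new block starts whenever the number of downstream customers drops by a fixed factor. This gives logarithmically many blocks, so the enumeration is polynomial because each menu has bounded size.

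\begin{theorem}\label{t:tree}
Assume model \eqref{e:model}, let $G$ be a tree, and let $\eps,\delta\in(0,1]$. A randomized algorithm finds, with probability at least $2/3$, a plan with
\[
c(x)\le(1+\eps)B\qquad\text{and}\qquad L(x)\le(1+\eps)\OPT+\delta W .
\]
For fixed $\eps$, its running time is polynomial in the input size and $1/\delta$.
\end{theorem}

When there are cycles, the core contains all of them. Service then depends on unions of survival events as well as intersections. Theorem~\ref{t:menu} approximately preserves the survival events themselves, so it also preserves the benefit of alternative routes, however those routes are correlated.

\begin{theorem}\label{t:cycles}
Assume model \eqref{e:model}, let $G$ have $k$ independent cycles, and let $\eps\in(0,1]$. A randomized algorithm running in time $f(k,\eps)\,\poly$ finds, with probability at least $2/3$, a plan with
\[
c(x)\le(1+\eps)B\qquad\text{and}\qquad L(x)\le\OPT+\eps W .
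\]
\end{theorem}

\section{Conclusion}\label{s:conc}

Under model \eqref{e:model}, and with slightly more budget, the plans for a series system reduce to a bounded menu regardless of the numbers of nodes and shocks. This yields approximation schemes for trees and for networks with a bounded number of cycles, without assuming that severities are equal or independent.

We have not determined whether the schemes can meet the budget exactly, or whether the guarantee with cycles can be made multiplicative. Independence of the shocks is used only in Lemma~\ref{l:partition}, so the theorems extend to any log-concave shock vector for which that lemma holds. The bounds we obtain on menu size are towers of exponentials, and finding the true size would indicate whether the Discarding Procedure can be made practical.

\appendix
\section{Appendix}

\subsection{Known Results Used in the Proofs}

Let $\mu$ be the law of $Z$, and let $|\cdot|$ denote the Euclidean norm.

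\begin{enumerate}
\item[(F1)] \emph{Pr\'ekopa--Leindler inequality.} If $E_0,E_1,E$ are nonempty Borel sets, $t\in[0,1]$, and $(1-t)E_0+tE_1\subseteq E$, then $\mu(E)\ge\mu(E_0)^{1-t}\mu(E_1)^t$. The same holds for $\mu$ conditioned on a convex set of positive measure.

\item[(F2)] \emph{Dilation} \citep{ls,guedon}. If $T$ is a seminorm of a log-concave random vector, then $\Pr(T>ts)\le\Pr(T>s)^{(1+t)/2}$ for $s>0$ and $t\ge1$. Using the vector $(Z,1)$, this applies to any finite maximum of absolute values of affine functions of $Z$.

\item[(F3)] \emph{Concentration} \citep{bl}. There is an absolute constant $c_0>0$ such that, for every Lipschitz $\phi$ with $|\nabla\phi|\le\sigma_2$ and $\|\nabla\phi\|_\infty\le\sigma_\infty$ almost everywhere and every $s>0$,
\[
\Pr\bigl(|\phi(Z)-\E\phi(Z)|>s\bigr)\le2\exp\bigl(-c_0\min\{s^2/\sigma_2^2,\ s/\sigma_\infty\}\bigr).
\]
This requires each coordinate to have a bounded Poincar\'e constant, which holds for log-concave variables of variance one \citep{bobkov}.

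\item[(F4)] \emph{Bernoulli decomposition} (\citealp[Theorem 1.1]{bednorz}, with \citealp{talagrand}). Let $\xi$ be a vector of independent uniform signs, and suppose $\E\sup_{u\in\mathcal U}\ip{u}{\xi}\le8$. There are sets $\mathcal N_r\subset\R^d$ with at most $2^{2^r}$ points, for $r\ge0$, such that each $u\in\mathcal U$ can be written as $u'+u''$ with
\[
\|u'\|_1\le C\qquad\text{and}\qquad\sum_{r\ge0}2^{r/2}\operatorname{dist}(u'',\mathcal N_r)\le C .
\]
Here $C\ge1$ is an absolute constant and the distance is Euclidean.

\item[(F5)] \emph{Uniform sampling} \citep{vc}. Consider an event that is a fixed Boolean function of the indicators $\mathbf 1[Y_i\le x_i]$, intersected with a fixed event. As $x$ varies, it induces at most $(M+1)^n$ subsets of any $M$ scenarios. Hence a sample of size polynomial in $n$ and $1/\alpha$ estimates its probability within $\alpha$, for all $x$ at once, with probability at least $1-\alpha$. Summing over nodes gives such an estimate for $L(x)/W$. Integrating \eqref{e:margin} over $s$ gives one for $\E[\mathbf 1_V(1-S_x)]$.
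\end{enumerate}

\subsection{Proofs of Propositions, Lemmas and Theorems}

\subsubsection{Proposition~\ref{p:hard}}
\begin{proof}
(a) By \citet{feige}, it is $\mathcal{NP}$-Hard to distinguish set systems in which $r$ sets cover all elements from those in which any $r$ sets cover at most a fraction $0.635$. Create a node for each set, with severity one, unit cost and no customers, and join it to the source. Create a node with one customer for each element, and join it to the sets that contain it. The source and the elements have severity zero. Let $B=r$.

In the first case $\OPT=0$. In the second, a plan of cost at most $1.1r$ protects at most $1.1r$ sets. By averaging, these cover a fraction at most $1.1\cdot0.635<0.7$, so $L>0.3W$.

(b) Under the Small Set Expansion Hypothesis, it is $\mathcal{NP}$-Hard to distinguish bipartite graphs with $m$ vertices per side that contain $K_{0.4m,0.4m}$ from those that contain no $K_{0.1m,0.1m}$ \citep[Lemma 9]{manurangsi}. Arrange the left vertices in a path of unit-cost nodes, with the source at one end and the customer at the other. Give each right vertex a Bernoulli shock of mean $1/m$. Let $Y_i$ be the largest shock among the right vertices not adjacent to $i$, or zero if there are none. Let $B=0.6m$.

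The customer is served exactly when every shock equal to one belongs to a common neighbor of all nodes with $x_i<1$. In the first case, $\OPT\le1-(1-1/m)^{0.6m}<0.46$ for large $m$. In the second, a plan of cost at most $0.66m$ leaves at least $0.34m$ nodes below level one. These have fewer than $0.1m$ common neighbors, so $L\ge1-e^{-0.9}>0.59$.

In both constructions $L$ can be evaluated exactly, so the algorithm would distinguish the cases.
\end{proof}

\subsubsection{Lemma~\ref{l:partition}}
\begin{proof}
If $\Pr(T\le1/\alpha)<\alpha$, then $\hat S=0$ works for any partition. Otherwise (F2) gives $\Pr(T>t/\alpha)\le e^{-\alpha t/2}$ for $t\ge1$, so $\E T^2\le9/\alpha^4$. Replace $T$ by $\alpha^2T/3$ and put $\alpha_0=\alpha^3/3$. If now some $|a_j|>1$, we must be in the first case, and we return a single cell. The map $t\mapsto1/\max\{1,t\}$ is $1$-Lipschitz. It therefore suffices, assuming $\E T^2\le1$, to obtain a cellwise constant $\hat T$ with $\Pr(|T-\hat T|>\alpha_0)\le\alpha_0$.

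Put $\lambda=\alpha_0/4$, and choose $\eta\in(0,1)$ so small that
\begin{equation}\label{e:eta}
\sum_{r\ge0}2^{2^r}\cdot2\exp\bigl(-c_0\lambda^22^r/(9\eta^2)\bigr)\le\alpha_0/3 .
\end{equation}
Let $r_0=\lceil C/\eta\rceil$ and $\rho=\eta^22^{-r_0}/(4C)$. These parameters, and all later size bounds, depend only on $\alpha$.

Let $\K$ be the convex hull of the points $\pm(a_j,b_j)$. Then $T(z)=\max_{(u,b)\in\K}(\ip uz+b)$. Every $(u,b)\in\K$ has $|u|\le1$ and $|\ip u{z-z'}|\le T(z)+T(z')$. Let $(u(z),b(z))$ maximize $\ip uz+b-\lambda|u|^2$ over $\K$, which is a convex quadratic program. Then
\begin{equation}\label{e:grad}
\ip{u(z)}z+b(z)\ge T(z)-\lambda,\qquad 2\lambda|u(z)-u(z')|^2\le\ip{u(z)-u(z')}{z-z'}.
\end{equation}
For the second inequality, the optimal value at $z$ exceeds the value of any $(u,b)\in\K$ by at least $\lambda|u-u(z)|^2$. Apply this at $z$ and at $z'$, and add. In particular, $u(\cdot)$ is continuous.

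\emph{Step 1: few coordinates of $u(z)$ are large with appreciable probability.}
Let $R=3/\sqrt{\alpha_0}$ and $K=\{T\le R\}$, so that $\mu(K)\ge1-\alpha_0/9$. For a coordinate $a$, put $E_a=\{z\in K:|u_a(z)|\ge\rho\}$. Let $t=\lambda\rho^2/(8R)$. For $z\in E_a$ and $z'\in K$, \eqref{e:grad} gives
\[
|u((1-t)z+tz')-u(z)|^2\le2tR/\lambda=\rho^2/4 .
\]
By (F1), $\mu(|u_a|\ge\rho/2)\ge\mu(E_a)^{1-t}/2$. A vector of length at most one has at most $4/\rho^2$ coordinates of absolute value at least $\rho/2$. Summing over $a$ therefore gives
\[
\sum_a\mu(E_a)^{1-t}\le8/\rho^2 .
\]
Choose $p$ with $8p^t/\rho^2=\alpha_0/9$, and let $I=\{a:\mu(E_a)\ge p\}$. Then $|I|\le I_0:=8/(\rho^2p)$ and $\sum_{a\notin I}\mu(E_a)\le\alpha_0/9$. The set $\G=K\setminus\bigcup_{a\notin I}E_a$ has measure at least $1-2\alpha_0/9$, and on it $|u_a(z)|<\rho$ for all $a\notin I$.

\emph{Step 2: clustering the other coordinates.}
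Let $\mathcal U=\{u:(u,b)\in\K\text{ for some }b\}$, and let $Z'$ be an independent copy of $Z$. A log-concave density of variance one is at most one, so $\E|Z_a-Z'_a|\ge1/4$. The coordinates of $Z-Z'$ are independent and symmetric. Jensen's inequality and the contraction principle give
\[
\E\max_{u\in\mathcal U}\ip u\xi\le4\,\E\max_{u\in\mathcal U}\ip u{Z-Z'}\le8\,\E T\le8 .
\]
Apply (F4). For each $u$, some $r\le r_0$ has $\operatorname{dist}(u'',\mathcal N_r)\le s_r:=\eta2^{-r/2}$. Thus $\G$ is covered by the classes
\[
\G_{r,e}=\{z\in\G:u(z)\in e+C\,\mathbb B_1+s_r\mathbb B_2\},\qquad r\le r_0,\ e\in\mathcal N_r,
\]
where $\mathbb B_1$ and $\mathbb B_2$ are the unit balls of $\ell_1$ and $\ell_2$. Take $z,z'$ in one class, and let $\Delta$ be $u(z)-u(z')$ with its coordinates in $I$ set to zero. Then $\|\Delta\|_\infty\le2\rho$, and
\[
|\Delta|^2=\ip\Delta{u(z)-u(z')}\le4C\rho+2s_r|\Delta|\le s_r^2+2s_r|\Delta| .
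\]
Hence $|\Delta|\le3s_r$. There are at most $m_0=\sum_{r\le r_0}2^{2^r}$ classes. Call a class \emph{frequent} if its measure is at least $\alpha_0/(9m_0)$. The frequent classes cover measure at least $1-\alpha_0/3$.

\emph{Step 3: the partition.}
The algorithm draws independent points $z^1,\dots,z^M$ from $\mu$. For $M$ depending only on $\alpha$, with probability at least $1-\alpha$ they meet every frequent class and every $E_a$ with $a\in I$. Assume that they do, and regard them as fixed.

The algorithm lists the linear forms $z\mapsto\ip{u(z^l)}z$, and the coordinates $z_a$ for which $|u_a(z^l)|\ge\rho$ for some $l$. There are at most $M'=M(1+\rho^{-2})$ forms. They include all coordinates in $I$, and each has second moment at most one. Put $R'=\sqrt{3M'/\alpha_0}$ and $\tau=\alpha_0/(2+4\sqrt{I_0})$. Divide the range of each form into the two half-lines outside $[-R',R']$ and intervals of length at most $\tau$ inside it. A cell prescribes one piece for each form. By Chebyshev's inequality, the cells that use a half-line have total measure at most $\alpha_0/3$. The algorithm does not need to know $I$ or the classes.

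\emph{Step 4: accuracy.}
For each frequent class choose a sample point $z^l$ in it, and let $v_{r,e}$ be $u(z^l)$ with its coordinates in $I$ set to zero. Define
\[
\phi_{r,e}(z)=\max\bigl(\ip{u-v_{r,e}}z+b\bigr),
\]
where the maximum is over those $(u,b)\in\K$ for which the part of $u-v_{r,e}$ outside $I$ has length at most $3s_r$ and maximum norm at most $2\rho$. By Step 2 and \eqref{e:grad}, on the union of the frequent classes,
\[
T(z)-\lambda\le\max_{r,e}\bigl(\ip{v_{r,e}}z+\phi_{r,e}(z)\bigr)\le T(z).
\]
Let $\bar\phi_{r,e}(z_I)$ be the average of $\phi_{r,e}$ over the coordinates outside $I$. Apply (F3) conditionally on $Z_I$, noting that $\lambda/(2\rho)\ge\lambda^2/(9s_r^2)$. By \eqref{e:eta}, we have $|\phi_{r,e}-\bar\phi_{r,e}|\le\lambda$ for all frequent classes, except on a set of measure $\alpha_0/3$. Therefore
\[
\tilde T(z)=\max_{r,e}\bigl(\ip{v_{r,e}}z+\bar\phi_{r,e}(z_I)\bigr)
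\]
is within $2\lambda=\alpha_0/2$ of $T$, except on a set of measure $2\alpha_0/3$. Each term of this maximum is a listed form plus a $2$-Lipschitz function of $z_I$. On a cell that uses no half-line, $\tilde T$ thus varies by at most $\tau(1+2\sqrt{I_0})=\alpha_0/2$. Let $\hat T$ on each cell be the value of $\tilde T$ at one of its points.
\end{proof}

\subsubsection{Lemma~\ref{l:discard}}
\begin{proof}
Put $\sigma=\gamma/2$, $t=\sigma^5/13$ and $\alpha=t^2/J$, and run $\lceil1/t\rceil$ rounds. The first step of a round is a linear program on a fresh sample, with a variable $s_l\in[0,1]$ and constraints $s_lY^l_i\le x_i$ for each sampled scenario $l$ in $V$. By (F5), it achieves accuracy $\alpha$ with probability at least $1-\alpha$. The second step applies Lemma~\ref{l:partition} to $T=\max_i\theta_jg_i/x_i$, omitting nodes with $\theta_jg_i\equiv0$. If no node remains, or a remaining node has $x_i=0$, the margin is almost surely constant for this $j$ and no refinement is needed. The numbers of cells, branches and recorded plans are bounded in terms of $\gamma$ and $J$.

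Fix $x^*$ and let $E^*=\{S_{x^*}=1\}$. Call a cell $D$ \emph{sparse} if $\Pr(E^*\cap D)\le\sigma\Pr(D)$. Follow the branch that discards exactly the sparse cells in each round. All sampling steps on this branch succeed except with probability $(J+1)\alpha\lceil1/t\rceil\le4t\le1/8$. Discarded cells are disjoint, so $\Pr(E^*\setminus V)\le\sigma$ throughout. For the same reason, in some round the sparse cells have total probability at most $t$. Let $x$, $V$ and $\Psi$ belong to that round, and put
\[
x'=(1-t)x+tx^*\in\X .
\]
By concavity, $S_{x'}\ge(1-t)S_x$ in every scenario.

Consider a refined cell $D$ that is not sparse. Let $\hat s$ be the value of $\hat S$ on it, and put
\[
s=\max\{\hat s-\alpha,0\},\qquad \beta_D=\Pr(|S_x-\hat s|>\alpha\mid D),\qquad s'=(1-t)s+t,\qquad \tau=t/s' .
\]
Then $s\le S_x\le s+2\alpha$ on $D$, except with conditional probability $\beta_D$, and $\sum_D\Pr(D)\beta_D\le\alpha$. On $D$ each severity is a convex function $Y_i(z)$. If $z,z'\in D$ have $S_x(z)\ge s$ and $S_{x^*}(z')=1$, then for all $i$,
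\[
s'\,Y_i((1-\tau)z+\tau z')\le(1-t)s\,Y_i(z)+t\,Y_i(z')\le x'_i .
\]
So (F1) gives $\Pr(S_{x'}\ge s'\mid D)\ge(1-\beta_D)\sigma^\tau\ge\sigma^\tau-\beta_D$. The nonnegative quantity $S_{x'}-(1-t)S_x$ is therefore at least $t-2\alpha$ with conditional probability at least $\sigma^\tau-2\beta_D$. Its conditional mean is at least $t\sigma^\tau-2\alpha-2\beta_D$. Since $\E[S_x\mid D]\le s+2\alpha+\beta_D$, we obtain
\begin{equation}\label{e:gain}
\E[S_{x'}-S_x\mid D]\ge t(\sigma^\tau-s)-4\alpha-3\beta_D .
\end{equation}

If $s\le\sigma/2$, then $\sigma^\tau-s\ge\sigma/2$. Otherwise $\tau\le2t/\sigma$, and $\sigma^\tau\ge1-\tau\ln(1/\sigma)\ge1-2t/\sigma^2$. In both cases,
\[
\sigma^\tau-s\ge\tfrac\sigma2(1-s)-2t/\sigma^2 .
\]
Also $1-s\ge\E[1-S_x\mid D]-\beta_D$. Substituting in \eqref{e:gain},
\[
\E[S_{x'}-S_x\mid D]\ge\tfrac{t\sigma}2\,\E[1-S_x\mid D]-2t^2/\sigma^2-4\alpha-4\beta_D .
\]
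On sparse cells we use $S_{x'}-S_x\ge-t\ge\frac{t\sigma}2(1-S_x)-2t$. Summing over the cells of $V$, and using the near-optimality of $x$,
\[
\alpha\ge\Psi(x)-\Psi(x')\ge\tfrac{t\sigma}2\Psi(x)-2t^2/\sigma^2-8\alpha-2t^2 .
\]
As $\alpha\le t^2$, this yields $\Psi(x)\le26t/\sigma^3=\gamma\sigma$. By Markov's inequality, $\Pr(V\cap\{S_x<1-\gamma\})\le\sigma$. Adding $\Pr(E^*\setminus V)\le\sigma$ completes the proof.
\end{proof}

\subsubsection{Theorem~\ref{t:menu}}
\begin{proof}
Put $\kappa=\gamma/8$ and $\psi(x)=\E(1-S_x)$. For any plan $x$, write $\bar x=x/(1-\kappa)$. By \eqref{e:margin} and Markov's inequality,
\begin{equation}\label{e:psi}
\kappa\Pr(\F(\bar x))\le\psi(x)\le\Pr(\F(x)).
\end{equation}
Draw a sample whose average $\hat\psi$ is within $\delta$ of $\psi$ for all plans, with probability at least $7/8$. Let $x^0$ minimize $\hat\psi$ subject to $c(x)\le b$, and set $p_0=\hat\psi(x^0)+\delta$. Define
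\[
\X=\{x\ge0:c(x)\le b,\ \hat\psi(x)\le p_0/\kappa^2\},
\]
\[
p_1=2p_0/\kappa^3,\qquad\eta=\kappa^{4/\kappa},\qquad\omega_0=\min\{1,p_1/\eta\},\qquad\gamma'=\eta\kappa^4/3,\qquad J=\lceil1/\gamma'\rceil .
\]
The set $\X$ contains $x^0$ and has a linear description of polynomial size. Divide $(0,\omega_0)$ into $J$ equal intervals, and let $\theta_j$ be the value of $\theta$ at the $j$th midpoint. Apply Lemma~\ref{l:discard} to these intensities and to $\X$, with accuracy $\gamma'$. The menu consists of $\bar x^0$ and the plans $(1+2\kappa)\bar x$ for all recorded $x$. Its size depends only on $\gamma$, and $(1+2\kappa)/(1-\kappa)\le1+\gamma$ gives the cost bound.

Fix $x^*$ and let $q=\Pr(\F(x^*))+\delta$. By \eqref{e:psi}, $\hat\psi(x^*)\le q$, so $p_0\le2q$. If $q\ge p_0/\kappa^2$, then $\Pr(\F(\bar x^0))\le p_0/\kappa\le\kappa q$, and $\bar x^0$ satisfies \eqref{e:menu}.

Otherwise $x^*\in\X$. With probability at least $7/8$, Lemma~\ref{l:discard} supplies a plan $x\in\X$ for $x^*$. By \eqref{e:psi}, $\Pr(\F(\bar x))\le p_1$. We bound the error of $(1+2\kappa)\bar x$ separately at high and low intensities.

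\emph{High intensities.} For a fixed plan and a fixed $z$, failure is monotone in $\Omega$. Passing to midpoints therefore changes the outcome on at most one of the $J$ intervals. Apply this to both $\bar x$ and $x^*$. Since $\gamma'\le\kappa$,
\[
\Pr\bigl(\F(\bar x)\setminus\F(x^*),\ \Omega\le\omega_0\bigr)\le(\gamma'+2/J)\,\omega_0\le3\gamma'p_1/\eta=2\kappa p_0 .
\]
Scaling $\bar x$ up can only reduce this probability.

\emph{Low intensities.} The function $\varphi(\omega)=\Pr(\F(\bar x)\mid\Omega=\omega)$ is nonincreasing and has integral at most $p_1$. Hence $\varphi(\omega)\le\eta$ for $\omega_0<\omega<1$. For these $\omega$, (F2) bounds the conditional failure probability of $(1+2\kappa)\bar x$ by $\varphi(\omega)^{1+\kappa}\le\kappa^4\varphi(\omega)$. Thus
\[
\Pr\bigl(\F((1+2\kappa)\bar x),\ \Omega>\omega_0\bigr)\le\kappa^4p_1=2\kappa p_0 .
\]

The total error is at most $4\kappa p_0\le\gamma q$, which is \eqref{e:menu}. Finally, the success of a sampling step is defined without reference to $x^*$. Some run therefore succeeds at every step of every branch, and its menu works for all $x^*$.
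\end{proof}

\subsubsection{Lemma~\ref{l:laterals}}
\begin{proof}
Service in $Q$ does not depend on the laterals. For $i\notin Q$, let $y_{i0}=0$, and let $y_{i1}<y_{i2}<\cdots$ be the distinct positive sampled severities. Introduce variables $1=\xi_{i0}\ge\xi_{i1}\ge\cdots\ge0$, where $\xi_{ir}$ represents $x_i\ge y_{ir}$ and costs $c_i(y_{ir}-y_{i,r-1})$ for $r\ge1$.

For a node $v$ in a lateral $H$ and a sampled scenario $l$, introduce a service variable $\zeta_{vl}\in[0,1]$. It is zero if the core node to which $H$ is attached is not served in scenario $l$. It is at most $\xi_{ir}$ whenever $i\in H$ lies on the path from $Q$ to $v$ and $Y_i^l=y_{ir}$. Minimize the sample average of $\sum_vw_v(1-\zeta_{vl})$, subject to cost at most $\beta$ in each lateral and at most $B'$ in total. Every extension $y$ in the statement gives a feasible solution whose value is its outage in the laterals.

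From an optimal solution define $x_i^s=\max\{y_{ir}:\xi_{ir}\ge s\}$ for $s\in(0,1]$. Node $v$ is served in scenario $l$ whenever $s\le\zeta_{vl}$. For uniform $s$, each lateral thus has expected cost equal to its fractional cost, and expected outage at most its fractional outage. The cost is nonincreasing in $s$. If $s$ is instead uniform on $[\eps,1]$, the expected cost does not increase, the expected outage grows by a factor at most $1/(1-\eps)$, and every outcome costs at most $\beta/\eps$ in each lateral.

Each lateral has polynomially many such outcomes. Solve the linear program that chooses a distribution over them for each lateral, minimizing total expected outage subject to total expected cost at most $B'$. It has one constraint per lateral and one budget constraint. In a basic optimal solution, at most one lateral is randomized, and it uses two outcomes. Choose the outcome with the smaller outage for $x^+$, and the one with the smaller cost for $x^-$.
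\end{proof}

\subsubsection{Theorems~\ref{t:tree} and~\ref{t:cycles}}

We begin with the part common to both proofs. Assume $\eps\le1/8$; constant multiples of $\eps$ are removed at the end by rescaling. Let $x^*$ be an optimal plan. Choose the sample so that, with probability at least $0.9$, we have $|\hat L-L|\le\eps\delta W$ for all plans.

The Menu Algorithm examines at most $2^{(h+1)(2+1/\eps)}$ budget vectors. One of them is obtained by rounding up the amounts that $x^*$ spends on each block and on the laterals. For this vector, all $h$ menus satisfy \eqref{e:menu} for the restrictions of $x^*$ with probability at least $2^{-h}$. With probability at least $1-e^{-3}$, some repetition therefore selects block plans $x_P$ with
\begin{equation}\label{e:blocks}
\Pr\bigl(\F(x_P)\setminus\F(x_P^*)\bigr)\le\gamma\bigl(\Pr(\F(x_P^*))+\delta\bigr)\qquad\text{for every block }P.
\end{equation}
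Both good events hold with probability at least $2/3$, and we assume that they do. Let $y$ be the plan that equals $x_P$ on each block, zero on the rest of $Q$, and $x^*$ on the laterals.

\begin{proof}[Proof of Theorem~\ref{t:tree}]
Root the tree at the source, and put
\[
\beta=\eps^2B,\qquad\ell=\lceil\eps^{-2}\rceil,\qquad\tau=\eps/\ell,\qquad\gamma=\eps\tau/(4\ell).
\]
Let $Q$ consist of the source and all nodes on whose subtree $x^*$ spends more than $\beta$. Then $x^*$ spends at most $\beta$ on each lateral. The core has at most $\ell$ leaves, which determine it. We run the Menu Algorithm for each of the at most $n^\ell$ possibilities, always using the extension $x^+$, and keep the plan with the least $\hat L$.

Partition $Q$ into at most $\ell$ downward paths. Let $W_i$ be the number of customers in the subtree of $i$. On each path, the nodes with $W_i<\eps\delta W/\ell$ form a final segment, its \emph{tail}, which belongs to no block. Divide the rest of the path, starting from the top, into maximal blocks $P$ with $W_P\le(1+\tau)W'_P$. Here $W_P$ and $W'_P$ are the values of $W_i$ at the top and bottom nodes of $P$. Along a path, successive values of $W_P$ decrease by a factor greater than $1+\tau$. Hence
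\[
h\le\ell\bigl(1+\log_{1+\tau}(\ell/(\eps\delta))\bigr).
\]
For fixed $\eps$ the menus have constant size, so the running time is polynomial in the input size and $1/\delta$. Every candidate costs at most $(1+\gamma)(1+\eps)B+\beta/\eps\le(1+4\eps)B$.

To bound $L(y)$, fix a scenario and let $\Lambda$ be the number of customers without service under $x^*$. If $\F(x_P^*)$ occurs, then $W'_P\le\Lambda$. A customer who is served under $x^*$ but not under $y$ has, on the path from the source, a core node $i$ that fails under $y$. There are three cases.

\emph{Node $i$ lies in a tail.} There are at most $\eps\delta W$ such customers.

\emph{Node $i$ lies in a block $P$, and $\F(x_P^*)$ occurs.} The top node of $P$ is served under $x^*$, so $P$ is the first block on its path with a failure under $x^*$. The customer lies in the subtree of the top node of $P$, but not in that of its bottom node. Each path thus accounts for at most $W_P-W'_P\le\tau\Lambda$ customers, and all paths together for at most $\eps\Lambda$.

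\emph{Node $i$ lies in a block $P$, and $\F(x_P^*)$ does not occur.} By \eqref{e:blocks}, the expected number of such customers is at most
\[
\gamma\,\E\sum_PW_P\mathbf 1_{\F(x_P^*)}+\gamma\delta\sum_PW_P .
\]
On one path, the first nonzero term of the first sum is at most $(1+\tau)\Lambda$, and later terms decrease geometrically. The path contributes at most $(1+\tau)^2\Lambda/\tau\le4\Lambda/\tau$ to that sum. Likewise, it contributes at most $4W/\tau$ to the second sum. The display is therefore at most $\eps(\OPT+\delta W)$.

Together the cases give $L(y)\le(1+2\eps)\OPT+2\eps\delta W$. By Lemma~\ref{l:laterals}, the returned plan satisfies
\[
L(x)\le\frac{L(y)+\eps\delta W}{1-\eps}+\eps\delta W\le(1+4\eps)\OPT+\delta W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cycles}]
Take a spanning tree rooted at the source. Let $Q$ consist of the tree paths from the source to the endpoints of the $k$ other edges, together with all nodes whose subtree has more than $\eps W$ customers. This is a core, and each lateral has at most $\eps W$ customers. As a subtree, $Q$ has at most $\ell=2k+\lceil1/\eps\rceil$ leaves.

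Call a node \emph{special} if it is the source, an endpoint of a non-tree edge, or a node with at least two children in $Q$. There are at most $2\ell$ special nodes, and each forms its own block. The other nodes of $Q$ have degree at most two in $G[Q]$, and they form at most $3\ell$ paths, which we call \emph{segments}.

Assign to each core node its own customers and those of the laterals attached to it. Divide each segment greedily into blocks, each of which is a single node or has at most $\eps W/(6\ell)$ assigned customers. Any two consecutive blocks together exceed this threshold, so $h\le5\ell+12\ell/\eps$. Run the Menu Algorithm with $\gamma=\eps/(2h)$, $\delta=1$ and $\beta=B'$, using the extension $x^-$. The running time is $f(k,\eps)\,\poly$, and every candidate costs at most $(1+3\eps)B$.

By \eqref{e:blocks}, except with probability $2\gamma h=\eps$, every block with no failure under $x^*$ has no failure under $y$. Consider such a scenario, and a core node $v$ served under $x^*$ along a simple path. This path stays in $Q$ and passes through the whole of every block it meets, except possibly the block of $v$. Hence $v$ is also served under $y$, unless its own block has a failure under $x^*$.

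In that case the block has at least two nodes. It is also the first or the last block with a failure in its segment, since the blocks between those two are cut off. There are at most $6\ell$ such blocks, with at most $\eps W$ assigned customers in total. Thus $L(y)\le\OPT+2\eps W$. By Lemma~\ref{l:laterals} and $\hat L(y)\le W$, the returned plan satisfies
\[
L(x)\le\frac{\hat L(y)}{1-\eps}+2\eps W\le\hat L(y)+4\eps W\le\OPT+7\eps W .\qedhere
\]
\end{proof}

\end{document}
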